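# LIMIT LAWS FOR RANDOMIZED LATTICE RULES WHEN THE INTEGRAND HAS A CURVED JUMP OR KINK

Claude

*Autonomous unpublished manuscript*

### ABSTRACT

In one dimension, the error of a randomly-shifted lattice rule is asymptotically a multiple of $n^{-m}B_m(U)$, where $B_m$ is a Bernoulli polynomial and $m-1$ is the order of the first derivative that jumps at the endpoints. We obtain a counterpart in every dimension $s\ge2$, for a rank-1 rule with a prime number $n$ of points and a random generating vector. The jump now occurs across a smooth hypersurface, not necessarily convex, whose curvatures satisfy a non-resonance condition. Non-periodic integrands are allowed when $s\ge 2m$. The error multiplied by $n^{1/2+(2m-1)/(2s)}$ converges in distribution to an explicit series indexed by a random lattice. This holds along all primes if $s\ge9$, and along a set of primes of relative density one if $2\le s\le8$. If the jump and the Gaussian curvature are both nonzero at some point, the limit has tail index $2s/(s+2m-1)<2$.

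## 1 INTRODUCTION

A confidence interval computed from a few replicates of a randomized quasi-Monte Carlo estimator depends on the whole distribution of that estimator. Asymptotic normality is available for certain scrambled nets (Loh 2003), and under conditions that let the number of replicates increase (Nakayama and Tuffin 2024). A single randomly-shifted lattice rule can behave quite differently.

Proposition 1 of L'Ecuyer and Tuffin (2009) gives the limit in one dimension. If $f$ is smooth on $[0,1]$ and $f^{(m-1)}$ is its first derivative with different values at 0 and 1, then $n^m$ times the error converges to a multiple of $B_m(U)$, with $U$ uniform. In higher dimensions, that paper obtains exact laws for certain sums of univariate functions. L'Ecuyer, Munger, and Tuffin (2010) continue the study with further examples, but do not obtain a general multivariate limit law.

The one-dimensional result says that the limit is determined by the jump in a derivative of the periodic extension of $f$. Here we extend this to $s$ dimensions, when the jump takes place across a curved hypersurface. Indicator functions ($m=1$) and payoffs with a kink ($m=2$) are the main examples. We draw the generating vector at random, as in Goda and L'Ecuyer (2022); see also Kritzer et al. (2019). Under the assumptions of Section 3, we find the limiting distribution of the error, and also the limit of its conditional distribution given the generating vector. For $s=1$, our formula reduces to the one above. The convergence is proved along all primes for $s\ge9$, and along almost all primes for $2\le s\le8$.

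The closest earlier work in method is Dolgopyat and Fayad (2014). They prove a limit law for the number of visits of a random Kronecker sequence to a randomly dilated, strictly convex analytic body. We follow their general plan: keep finitely many Fourier terms, identify the frequencies with vectors of a random lattice, and show that the phases become independent. The form of our limit, including the special role of central symmetry, is modeled on theirs. Related results on counting lattice points in dilated bodies are in Kendall (1948), Bleher (1992), and Schlie (2026).

The last step of that plan requires a different argument here. Dolgopyat and Fayad obtain independent phases by integrating over the dilation factor. Our integrand is fixed, and only finitely many rules have $n$ points. We must therefore find cancellation in a nonlinear exponential sum over the integer matrices of determinant exactly $n$. This is the main new ingredient.

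Section 2 introduces the rules and some facts on random lattices. Section 3 states the theorem and gives examples. Section 4 treats the exponential sum, and Section 5 completes the proof.

## 2 LATTICE RULES WITH A RANDOM GENERATING VECTOR

Let $s\ge2$, let $n$ be prime, and put $T=n^{1/s}$ and $e(t)=\exp(2\pi it)$. Take $z$ uniform over $\{1,\dots,n-1\}^s$ and an independent shift $U$ uniform over $[0,1)^s$. For a square-integrable $f$, the error is

$$g_n(U)=\frac1n\sum_{j=0}^{n-1}f\big((jz/n+U)\bmod1\big)-\int_{[0,1)^s}f=\sum_{0\ne h\in L}\hat f(h)\,e(h\cdot U),\tag{1}$$

where $L=\{h\in\mathbb Z^s:h\cdot z\equiv0\bmod n\}$ is the dual lattice and the series converges in mean square (L'Ecuyer and Lemieux 2000).

Let $\mathcal H_n$ be the set of the $(n^s-1)/(n-1)$ sublattices of index $n$ in $\mathbb Z^s$. The distribution of $L$ is within $O(1/n)$ in total variation of the uniform distribution over $\mathcal H_n$, so in the proofs we take $L$ uniform. Then $\mathbb P[h\in L]\le1/n$ for $h\notin n\mathbb Z^s$.

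Let $G=\mathrm{SL}_s(\mathbb R)$ and $\Gamma=\mathrm{SL}_s(\mathbb Z)$. Normalize Haar measure so that the space $G/\Gamma$ of unimodular lattices has mass one, and let $\Lambda$ be a random lattice with this distribution. It is known that $L/T$ converges in distribution to $\Lambda$ (Clozel, Oh, and Ullmo 2001, Goldstein and Mayer 2003). Equivalently, with $\mathcal M_n=\{H\in\mathbb Z^{s\times s}:\det H=n\}$,

$$\frac1{|\mathcal H_n|}\sum_{H\in\mathcal M_n}w(H/T)\to\int_Gw\qquad\text{for all }w\in C_c(G).\tag{2}$$

A nonzero lattice vector is *primitive* if it is not a proper multiple of another lattice vector. For measurable $\chi\ge0$, with sums over the primitive vectors of $\Lambda$,

$$\mathbb E\sum_y\chi(y)=\frac1{\zeta(s)}\int\chi,\qquad \mathbb E\sum_{y\ne\pm y'}\chi(y)\chi(y')=\Big(\frac1{\zeta(s)}\int\chi\Big)^2.\tag{3}$$

The first identity is from Siegel (1945). The second requires $s\ge3$ and is from Rogers (1955).

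## 3 ERROR DISTRIBUTION FOR PIECEWISE-SMOOTH INTEGRANDS

Fix an integer $m\ge1$ and put

$$\beta=m+(s-1)/2,\qquad\alpha=s/\beta<2.$$

Let $\mathcal O\subset\mathbb R^s$ be bounded and open. Let $a,\varphi,f_0$ be real $C^\infty$ functions on $\mathbb R^s$, with $\nabla\varphi\ne0$ at each zero of $\varphi$ in $\overline{\mathcal O}$. Define

$$F(x)=a(x)\frac{\varphi(x)^{m-1}}{(m-1)!}\,\mathbb I[\varphi(x)>0],\qquad\Sigma=\{x\in\mathcal O:\varphi(x)=0\}.$$

**Assumption 1** One of the following holds.

(P) The support of $a$ is contained in $\mathcal O$, $f_0$ is $\mathbb Z^s$-periodic, and $f(x)=f_0(x)+\sum_{k\in\mathbb Z^s}F(x+k)$.

(C) We have $s\ge2m$, $\mathcal O=(0,1)^s$, and $f=f_0+F$ on the unit cube. The set $\{\varphi=0\}\cap\partial\mathcal O$ has zero surface area.

For $x\in\Sigma$, let $\nu(x)=\nabla\varphi(x)/|\nabla\varphi(x)|$. The jump of the $(m-1)$th normal derivative of $F$ is $J(x)=a(x)|\nabla\varphi(x)|^{m-1}$. For $y\ne0$, let $\Sigma(y)$ be the set of $x\in\Sigma$ with $\nu(x)=\pm y/|y|$. Near such an $x$, the hypersurface consists of the points

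$$x+t+\big(\tfrac12\,t\cdot S(x,y)t+O(|t|^3)\big)\,y/|y|,\qquad t\in y^\perp.$$

The symmetric operator $S(x,y)$ on $y^\perp$ is the second fundamental form, and $K(x)=|\det S(x,y)|$ is the absolute Gaussian curvature.

Call $y$ *regular* if the Gaussian curvature is nonzero at every zero of $\varphi$ in $\overline{\mathcal O}$ whose normal is parallel to $y$. By compactness and Sard's theorem, the regular vectors form an open cone of full measure. For regular $y$, the set $\Sigma(y)$ is finite, and each of its points extends to a smooth branch $x(y)$ near $y$. For $x\in\Sigma(y)$, put

$$c(x,y)=\frac{J(x)\,e(-\operatorname{sgn}S(x,y)/8)}{(2\pi i\,y\cdot\nu(x))^m\,|y|^{(s-1)/2}\,K(x)^{1/2}},$$

where sgn denotes the signature. In case (P), uniformly for $h/|h|$ in a compact set of regular directions,

$$\hat f(h)=\sum_{x\in\Sigma(h)}c(x,h)\,e(-h\cdot x)+O(|h|^{-\beta-1}).\tag{4}$$

This is a classical computation, given by Herz (1962) for convex bodies. To obtain it, note that $\hat f(h)$ is the Fourier transform $\hat F(h)$ up to a rapidly decreasing term. Use a fine partition of unity and the coordinates $x+t\nu(x)$ near $\Sigma$. Pieces away from $\Sigma$, or on which $h$ is nowhere normal, decrease rapidly by integration by parts. On the other pieces, the integral over $t>0$ equals $J(x)(2\pi i\,h\cdot\nu(x))^{-m}$ plus a remainder that is $O(|h|^{-m-1})$ with all its $x$-derivatives. Stationary phase in $x$ (Hörmander 1990, Theorem 7.7.5) then gives (4).

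When $\Sigma(y)$ has several points, their phases in (4) could be related. We allow only the relation caused by central symmetry.

**Assumption 2** One of the following holds.

(a) For almost every $y$, the operators $S(x,y)^{-1}$, $x\in\Sigma(y)$, are linearly independent over $\mathbb Q$.

(b) The set $\Sigma$ is invariant under a reflection $x\mapsto x^*=2x_0-x$, and the independence in (a) holds when one point is kept from each pair $\{x,x^*\}$.

In case (a) we put $x_0=0$. In case (b), $S(x^*,y)=-S(x,y)$, so $x\ne x^*$ when $y$ is regular. Condition (a) is automatic if $\Sigma(y)$ has at most one point.

Grouping the multiples of a frequency $y$ in (4) leads to the continuous periodic functions

$$B_{x,y}(t)=2\operatorname{Re}\Big[c(x,y)\sum_{k=1}^\infty k^{-\beta}e(kt)\Big].$$

For odd $s$, these are multiples of the Bernoulli polynomial $B_\beta$ on $(0,1)$.

Almost surely, all nonzero vectors of $\Lambda$ are regular. Let $\mathcal P$ contain one vector from each pair $\pm y$ of primitive vectors. Given $\Lambda$, let $\Theta$ be a uniformly distributed homomorphism $\Lambda\to\mathbb R/\mathbb Z$. Independently of $\Theta$, take independent uniform variables $V_{x,y}\in\mathbb R/\mathbb Z$ for $y\in\mathcal P$ and $x\in\Sigma(y)$, except that in case (b) we impose $V_{x^*,y}=-V_{x,y}$. Define

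$$X=\sum_{y\in\mathcal P}Y_y,\qquad Y_y=\sum_{x\in\Sigma(y)}B_{x,y}\big(\Theta(y)-V_{x,y}\big).\tag{5}$$

Given $(\Lambda,\Theta)$, the $Y_y$ are independent and centered. In both cases, orthogonality of characters gives

$$\mathbb E[Y_y^2\mid\Lambda]=\sigma^2(y)\overset{\rm def}=2\zeta(2\beta)\sum_{x\in\Sigma(y)}|c(x,y)|^2.$$

The function $\sigma^2$ is homogeneous of degree $-2\beta<-s$. Since $K$ is the Jacobian of the Gauss map, the integral of $\sigma^2$ over the unit sphere is at most a constant times $\int_\Sigma J^2$. Applying (3) on $\{|y|>1\}$ shows that $\sum_{y\in\mathcal P}\sigma^2(y)<\infty$ almost surely. So (5) converges almost surely, and in mean square given $\Lambda$.

**Theorem 1** *Let $s\ge2$ and let Assumptions 1 and 2 hold. There is a set $\mathcal N$ of primes, which contains all primes if $s\ge9$, and which has relative density one and may depend on $f$ if $s\le8$, such that (i) and (ii) hold as $n\to\infty$ in $\mathcal N$.*

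*(i) The standardized error $n^{\beta/s}g_n(U)$ converges in distribution to $X$.*

*(ii) Its conditional law given $z$, viewed as a random probability measure, converges in distribution to the conditional law of $X$ given $(\Lambda,V)$.*

*(iii) Moreover, if $J(x)K(x)\ne0$ for some $x\in\Sigma$, there are constants $0<c_1\le c_2$ such that $c_1t^{-\alpha}\le\mathbb P[|X|>t]\le c_2t^{-\alpha}$ for all large $t$.*

Under the condition in (iii), $n^{-\beta/s}$ is thus the correct scale of the error, and the limit has infinite variance. If $JK$ vanishes identically, then $X=0$ and the theorem gives only an upper bound.

**Example 1** Evaluate (5) for $s=1$, with a single jump at 0. Then $\Lambda=\mathbb Z$, $\beta=m$, $K=1$, and $J=f^{(m-1)}(0)-f^{(m-1)}(1)$. The series has one term, distributed as $B_m(U)[f^{(m-1)}(1)-f^{(m-1)}(0)]/m!$. This is the limit found by L'Ecuyer and Tuffin (2009). $\square$

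**Example 2** Let $\varphi(x)=\sum_j\exp(x_j)-\kappa$ on the unit cube, with $s<\kappa<s\exp(1)$. The normal direction determines the point of $\Sigma$, so Assumption 2(a) holds. The theorem applies to $f=\mathbb I[\varphi>0]$ for $s\ge2$, with scale $n^{-1/2-1/(2s)}$, and to $f=\max(\varphi,0)$ for $s\ge4$, with scale $n^{-1/2-3/(2s)}$. Assumption 2(a) holds for the same reason when $\Sigma$ is a piece of the graph of a nondegenerate quadratic form, which may be a saddle. $\square$

**Example 3** Let $f$ be the indicator of a convex body inside $(0,1)^s$, with smooth boundary of positive curvature. If the body is centrally symmetric, as a ball is, Assumption 2(b) holds. If it is not and its boundary is analytic, then 2(a) holds. Otherwise, by analyticity, the support function $p$ would satisfy $rD^2p(y)=r'D^2p(-y)$ for all $y\ne0$, with integers $(r,r')\ne(0,0)$. Convexity and the exchange of $y$ with $-y$ force $r=r'$. Then $p(y)-p(-y)$ is linear, so the body is symmetric. $\square$

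## 4 UNIFORMITY OF THE PHASES

Let $\Phi$ be a smooth real function, positively homogeneous of degree one, on an open cone $\mathcal D$ of $s\times s$ matrices of positive determinant. We say that $\Phi$ is *curved at $H$* if

$$D^2\Phi(H)[uv^{\mathsf t}H,\,uv^{\mathsf t}H]\ne0\quad\text{for some }u,v\in\mathbb R^s\text{ with }u\cdot v=0.$$

The restriction $u\cdot v=0$ excludes $(\det H)^{1/s}$, which is constant on $\mathcal M_n$. We first check that the phases of interest are curved.

**Lemma 1** *Let $\Phi(H)=\sum_{i=1}^IP_i(H\xi_i)$, where the $\xi_i$ are nonzero and pairwise non-parallel, and the $P_i$ are smooth and positively homogeneous of degree one on open cones. If $D^2P_1\ne0$ almost everywhere, then $\Phi$ is curved almost everywhere.*

*Proof.* Otherwise, the set where $\Phi$ is not curved has a Lebesgue density point $H_0$ with $D^2P_1(y_0)\ne0$, where $y_0=H_0\xi_1$. Fix $u\perp v$ and put $\psi_i(y)=(v\cdot y)^2\partial_u^2P_i(y)$. The smooth function $E(H)=\sum_i\psi_i(H\xi_i)$ vanishes on that set, so it vanishes to infinite order at $H_0$.

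For $j\ge2$, choose $b_j$ with $b_j\cdot\xi_j=0$ and $b_j\cdot\xi_1=1$. Let $\mathcal X_j$ denote differentiation along the flow $H\mapsto H(\mathrm{Id}+t\xi_jb_j^{\mathsf t})$. It annihilates functions of $H\xi_j$, and $\mathcal X_j^{k+1}$ annihilates polynomials in $H$ of degree at most $k$.

Applying any $k$ of the operators $\mathcal X_2,\dots,\mathcal X_I$ to $\psi_j(H\xi_j)$ gives a sum of products of a function of $H\xi_j$ with such a polynomial. Hence, with $d_j=2^{j-2}>d_2+\dots+d_{j-1}$, the operator $\mathcal X_I^{d_I}\cdots\mathcal X_2^{d_2}$ removes all terms of $E$ except the first. With $d=\sum_jd_j$, what remains is

$$D^d\psi_1(H\xi_1)[H\xi_2,\dots,H\xi_I],$$

where $H\xi_j$ is repeated $d_j$ times, plus terms $D^k\psi_1(H\xi_1)[H\xi'_1,\dots,H\xi'_k]$ with $k<d$ and fixed vectors $\xi'_l$.

Evaluate this at $H_0+tub^{\mathsf t}$, where $b\cdot\xi_1=0$ and $b\cdot\xi_j\ne0$ for $j\ge2$. We obtain a polynomial in $t$ that vanishes to infinite order at 0. Its coefficient of $t^d$ is a nonzero multiple of

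$$\partial_u^d\psi_1(y_0)=(v\cdot y_0)^2\,\partial_u^{d+2}P_1(y_0).$$

For any $u$ not parallel to $y_0$, we can choose $v\perp u$ with $v\cdot y_0\ne0$. Therefore $D^{d+2}P_1(y_0)=0$. Euler's identity $D^{k+1}P_1(y)[y,\cdot\,]=(1-k)D^kP_1(y)$, used for $k=d+1,\dots,2$, gives $D^2P_1(y_0)=0$, a contradiction. $\square$

Call a set of primes *admissible* if it contains all primes when $s\ge9$, and has relative density one when $s\le8$. By a diagonal argument, countably many sequences that each converge along an admissible set converge along a common one.

**Proposition 1** *If $\Phi$ is curved almost everywhere and $w\in C_c(\mathcal D\cap G)$, then*

$$M_n\overset{\rm def}=\frac1{|\mathcal H_n|}\sum_{H\in\mathcal M_n}w(H/T)\,e(\Phi(H))\to0$$

*along an admissible set of primes.*

Among integer matrices of size $T$, those of determinant $n$ have density of order only $T^{-s}$. We first average over symmetries of $\mathcal H_n$, and then bound a high moment of the average over all integer matrices. The general device of averaging and then extending a high moment is familiar from Burgess (1962).

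The set where $\Phi$ is curved is an open cone of full measure in $\mathcal D$. By (2), we may approximate $w$ in $L^1(G)$. With a partition of unity, we may therefore assume that $w$ is real and smooth, that $|w|\le1$, and that its support has a compact neighborhood $\mathcal K\subset\mathcal D\cap G$ with two properties. First, $\mathcal K$ injects into $G/\Gamma$. Second, there are unit vectors $u_0\perp v_0$ and $\kappa_0\in(0,1)$ such that

$$\big|D^2\Phi(H)[\hat u\hat v^{\mathsf t}H,\hat u\hat v^{\mathsf t}H]\big|\ge\kappa_0\quad\text{if }H\in\mathcal K,\ |\hat u-u_0|<\kappa_0,\ |\hat v-v_0|<\kappa_0.\tag{6}$$

Here $\hat u=u/|u|$. Extend $w$ to be homogeneous of degree zero, and for $\det H>0$ put

$$\psi(H)=\sum_{\gamma'\in\Gamma}w(H\gamma')\,e(\Phi(H\gamma')).$$

At most one term is nonzero, so $|\psi|\le1$. Also, $\psi$ depends only on the lattice $H\mathbb Z^s$. Since each $\gamma\in\Gamma$ permutes $\mathcal H_n$,

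$$M_n=\mathbb E[\psi(L)]=\mathbb E[\psi(\gamma L)]\qquad\text{for all }\gamma\in\Gamma.\tag{7}$$

For a fixed smooth $W\ge0$ with compact support in $\{\det H>0\}$, write

$$\langle\chi\rangle=T^{-s^2}\sum_{H\in\mathbb Z^{s\times s}}W(H/T)\chi(H),\qquad R=T^{1/13},\qquad\delta=R^4T^{-1/2+1/200}.$$

Consider a product $\Pi(H)$ of a fixed number of factors, each equal to $\psi(\gamma_lH)$ or its conjugate, where $\gamma_l\in\Gamma$ and $\|\gamma_l^{\pm1}\|=O(R)$. Near a point where $\Pi\ne0$, its phase is $\Psi(H)=\sum_l\pm\Phi(\gamma_lH\gamma_l')$, for uniquely determined $\gamma'_l\in\Gamma$. Define a quadratic form on matrices by

$$Q_H(Y)=T^{-1}D^2\Psi(H)[YH,YH].$$

**Lemma 2** *If $Q_H$ has at least $r$ eigenvalues of modulus at least $R^2$ at every real $H$ with $W(H/T)\Pi(H)\ne0$, then $\langle\Pi\rangle=O(\delta^r)$, uniformly in the $\gamma_l$.*

*Proof.* Partition the space of matrices into cubes of side $\ell=cT/R^4$, with $c$ a small constant. Consider a cube whose double contains a point $H_1$ with $W(H_1/T)\Pi(H_1)\ne0$. Such cubes have total volume $O(T^{s^2})$.

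We have $\|H_1^{-1}\|=O(1/T)$ and $\|\gamma_lH_1\gamma'_l\|=O(T)$, so $\|\gamma_l'\|=O(R)$. The maps $H\mapsto\gamma_lH\gamma'_l$ thus have norm $O(R^2)$, and they send the tripled cube into the cone over $\mathcal K$. On the tripled cube, the $\gamma'_l$ are therefore fixed and $W(H/T)\Pi(H)=A(H)e(\Psi(H))$, with

$$D^kA=O(R^{2k}T^{-k}),\qquad D^k\Psi=O(R^{2k}T^{1-k}).\tag{8}$$

By hypothesis, $D^2\Psi(H_1)$ has $r$ eigenvalues of modulus at least $c'R^2/T$, with $c'$ independent of $c$. By (8), the Hessian varies by $O(cR^2/T)$ on the tripled cube. For small $c$, it follows that

$$|\nabla\Psi(H)-\nabla\Psi(H')|\ge\tfrac12c'R^2T^{-1}|H-H'|$$

whenever $H-H'$ lies in the span of the corresponding $r$ eigenvectors. Moreover, $\nabla\Psi$ varies by $O(R^4\ell/T)=O(1)$, so it comes within distance 1 of only $O(1)$ integer matrices. By Fubini's theorem, for $\eta\le1$, the set where $\nabla\Psi$ is within $\eta$ of $\mathbb Z^{s\times s}$ occupies a fraction $O((\eta R^2)^r)$ of the cube.

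Now let $\ell_0=T^{1/2}/R^2=o(\ell)$, and let $\omega$ be a smooth bump function of integral one. Then $\langle\Pi\rangle=T^{-s^2}\int\mathcal S(H_2)\,dH_2$, where

$$\mathcal S(H_2)=\ell_0^{-s^2}\sum_{H\in\mathbb Z^{s\times s}}\omega\Big(\frac{H-H_2}{\ell_0}\Big)W(H/T)\Pi(H).$$

Only $H_2$ in the cubes considered above contribute. Remove from $\Psi$ its affine Taylor polynomial at $H_2$. The rest of the summand has bounded derivatives of every order in the variable $(H-H_2)/\ell_0$, because $\ell_0^kR^{2k}T^{1-k}\le1$ for $k\ge2$. Poisson summation gives, for every $j$,

$$\mathcal S(H_2)=O_j\Big(\big[1+\ell_0\operatorname{dist}(\nabla\Psi(H_2),\mathbb Z^{s\times s})\big]^{-j}\Big).$$

Take $\eta=T^{1/200}/\ell_0$, so that $\eta R^2=\delta$. Integrating gives $\langle\Pi\rangle=O(\delta^r+T^{-j/200})$, and we choose $j$ large. $\square$

We apply the lemma to matrices $\gamma=\mathrm{Id}+uv^{\mathsf t}$, where $u\perp v$ are integer vectors with directions as in (6). Put $\rho=|u||v|$. Since $\gamma^{-1}=\mathrm{Id}-uv^{\mathsf t}$,

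$$\gamma Y\gamma^{-1}=-\rho^2(\hat v^{\mathsf t}Y\hat u)\,\hat u\hat v^{\mathsf t}+O(\rho|Y|),$$

with a remainder linear in $Y$. The factor $\psi(\gamma H)$ contributes $q(\gamma Y\gamma^{-1})$ to $Q_H(Y)$, where $q(Y)=T^{-1}D^2\Phi(H')[YH',YH']$ and $H'=\gamma H\gamma'$. The form $q$ is bounded, and $\lambda=q(\hat u\hat v^{\mathsf t})$ is bounded away from zero by (6). Completing the square gives

$$q(\gamma Y\gamma^{-1})=\lambda\rho^4\big(\hat v^{\mathsf t}Y\hat u+\epsilon(Y)\big)^2+O(\rho^2|Y|^2),\tag{9}$$

where $\epsilon$ is a linear functional of norm $O(1/\rho)$.

For an integer vector $u$ with $|\hat u-u_0|<\kappa_0/10$, let $\mathcal C_u=\{v\in u^\perp\setminus\{0\}:|\hat v-v_0|<\kappa_0\}$. This is a nonempty open cone in $u^\perp$.

*Proof of Proposition 1 for $s\ge9$.* Suppose that $|M_n|\ge\varepsilon>0$ for infinitely many primes. Fix a finite set of at least $2s^2\varepsilon^{-s}$ integer vectors $u$ as above, any $s$ of which are linearly independent. For each of them, let $\bar\psi_u(H)$ be the average of $\psi((\mathrm{Id}+uv^{\mathsf t})H)$ over

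$$\mathcal B_u=\{v\in\mathbb Z^s\cap\mathcal C_u:R\le|v|\le2R\},\qquad|\mathcal B_u|\asymp R^{s-1}.$$

By (7), $\mathbb E|\bar\psi_u(L)|\ge\varepsilon$. Average $|\bar\psi_u(L)|$ over $u$, raise to the power $s$, and apply Jensen's inequality. The terms with a repeated $u$ contribute at most $\varepsilon^s/2$. Hence there are distinct $u_1,\dots,u_s$ with $\mathbb E\prod_i|\bar\psi_{u_i}(L)|\ge\varepsilon^s/2$, and this product is at least $\varepsilon^s/4$ with probability at least $\varepsilon^s/4$.

By (2), we can fix $W$ so that, for large $n$, $L$ has a basis $H\in\mathcal M_n$ with $W(H/T)\ge1$ with probability at least $1-\varepsilon^s/8$. Since $|\mathcal H_n|\ge T^{s^2-s}$, we obtain

$$\Big\langle\prod_{i=1}^s|\bar\psi_{u_i}|^8\Big\rangle\ge c\,T^{-s}\tag{10}$$

for a constant $c>0$.

We now bound the left side from above. It is the expectation of $\langle\Pi\rangle$, where $\Pi$ has $8s$ factors determined by independent uniform vectors $v_{i,l}\in\mathcal B_{u_i}$, $1\le l\le8$. Put $\eta=C_0/R$, with $C_0$ a large constant. Let $j_i$ be the number of singular values smaller than $\eta$ of the $8\times s$ matrix with rows $\hat v_{i,l}$. We claim that

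$$\mathbb P[j_i=j]=O(R^{-j^2}).\tag{11}$$

If $j_i=j\ge1$, there is a $j$-dimensional space of vectors $t\in\mathbb R^8$ with $|\sum_lt_l\hat v_{i,l}|\le\eta|t|$. By choosing a largest minor of an orthonormal basis, we find $j$ coordinates onto which this space projects with bounded inverse. Each of the corresponding $j$ vectors $v_{i,l}$ then lies within $O(C_0)$ of the span of the other $8-j$ vectors. Given the latter, each has $O(R^{8-j})$ possible values. Since $|\mathcal B_{u_i}|\asymp R^{s-1}\ge R^8$, this proves (11).

Next put $j_*=\sum_ij_i$. By (9), the matrix of $Q_H$ has the form $\mathcal L^{\mathsf t}\Delta\mathcal L+O(R^2)$. Here $\Delta$ is diagonal of order $8s$, with entries of modulus $\asymp R^4$, and $\mathcal L$ differs by $O(1/R)$ from the map

$$Y\mapsto(\hat v_{i,l}^{\mathsf t}Y\hat u_i)_{i,l}.$$

These implied constants do not depend on $C_0$. The map $Y\mapsto(Y\hat u_1,\dots,Y\hat u_s)$ has a bounded inverse. So, for large $C_0$, $\mathcal L$ has at least $8s-j_*$ singular values not smaller than $c\eta$.

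Let $E$ and $E'$ be the spans of $8s-j_*$ corresponding right and left singular vectors. The space $\{Y\in E:\Delta\mathcal LY\in E'\}$ has dimension at least $8s-2j_*$, and on it

$$|\mathcal L^{\mathsf t}\Delta\mathcal LY|\ge c'\eta^2R^4|Y|=c'C_0^2R^2|Y|.$$

For large $C_0$, the form $Q_H$ therefore has at least $8s-2j_*$ eigenvalues of modulus at least $R^2$. Lemma 2 gives $\langle\Pi\rangle=O(\delta^{8s-2j_*})$, a bound that is trivially true when the exponent is not positive.

Combining this with (11) and the independence of the $j_i$,

$$\Big\langle\prod_i|\bar\psi_{u_i}|^8\Big\rangle\le C\Big(\sum_{j=0}^8R^{-j^2}\delta^{8-2j}\Big)^s\le C\Big(\sum_{j=0}^8T^{-(j^2-5j+20)/13+1/25}\Big)^s.$$

Since $j^2-5j+20\ge14$ for every integer $j$, the right side is $o(T^{-s})$. This contradicts (10). $\square$

*Proof of Proposition 1 for $2\le s\le8$.* We treat the primes in $[N,2N]$ together, and now use $T=N^{1/s}$ in $\langle\cdot\rangle$, $R$, and $\delta$. The function $\psi$ does not depend on $T$. Fix $\varepsilon>0$. By (2), we can choose $W$ so that, for large $N$ and each such prime, $L$ has a basis $H$ with $W(H/T)\ge1$ with probability at least $1-\varepsilon/4$.

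Fix $u$, a vector $v\in\mathbb Z^s\cap\mathcal C_u$, and a large integer $b$. Let $\bar\psi(H)$ be the average of $\psi((\mathrm{Id}+b^kuv^{\mathsf t})H)$ over the $\asymp\log N$ integers $k$ with $R^{3/4}\le b^k\le R$.

In the expansion of $|\bar\psi|^4$, a fraction $O((\log N)^{-2})$ of the terms have the same two indices in the conjugated and unconjugated factors. In any other term, cancel equal phases of opposite signs and consider the largest remaining $k$. By (9), its contribution to $Q_H$ has norm $\asymp b^{4k}\ge R^3$, and the others contribute $O(b^{4k-4})$. For large $b$ and $N$, Lemma 2 applies with $r=1$. Hence

$$\langle|\bar\psi|^4\rangle=O((\log N)^{-2}+\delta)=O((\log N)^{-2}).$$

If $|M_n|\ge\varepsilon$, then (7) gives $\mathbb P[|\bar\psi(L)|\ge\varepsilon/2]\ge\varepsilon/2$. The matrices of determinant $n$ then contribute at least $c/N$ to $\langle|\bar\psi|^4\rangle$. So there are $O(N/\log^2N)$ such primes in $[N,2N]$. They have relative density zero for every $\varepsilon$, which proves the result. $\square$

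## 5 PROOF OF THE LIMIT THEOREM

### 5.1 Negligible Frequencies

For a square-summable sequence $d$, let $N(d;\tau)=\sum_h\min(1,|d(h)|^2/\tau^2)$. Chebyshev's inequality given $L$, followed by the subadditivity of $\min(1,\cdot)$, yields

$$\mathbb P\Big[\Big|\sum_{h\in L\setminus n\mathbb Z^s}d(h)e(h\cdot U)\Big|>\tau\Big]\le\frac{N(d;\tau)}n.\tag{12}$$

We also need an average bound on $\hat F$ that includes the irregular directions. Suppose that $a$ is supported in a fixed compact neighborhood of $\overline{\mathcal O}$ in which $\nabla\varphi\ne0$ at the zeros of $\varphi$. With $Z=\{\varphi=0\}\cap\operatorname{supp}a$, we have

$$\limsup_{r\to\infty}\ r^{2m-1}\sum_{h\in\frac12\mathbb Z^s,\ |h|>r}|\hat F(h)|^2\le C\|a\|_\infty^2\operatorname{area}(Z),\tag{13}$$

where $C$ does not depend on $a$.

To see this, take the $m$th difference of $F$ with step $t$ in a coordinate direction. It is $O_a(t^m)$ at distance more than $mt$ from $Z$. Elsewhere it is at most $C\|a\|_\infty t^{m-1}$, on a set of volume at most $Ct(\operatorname{area}(Z)+o(1))$. Periodizing modulo $2\mathbb Z^s$ and using Parseval's identity gives

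$$\sum_{h\in\frac12\mathbb Z^s}|e(th_j)-1|^{2m}|\hat F(h)|^2\le Ct^{2m-1}\big(\|a\|_\infty^2\operatorname{area}(Z)+o(1)\big).$$

Taking $t=1/(4r)$ and summing over $j$ bounds the contribution of $r<|h|\le2r$. A dyadic sum gives (13).

Finally, the frequencies in $n\mathbb Z^s\setminus\{0\}$ contribute $o(T^{-\beta})$ to (1) in root mean square. Indeed, their sum is the error of a shifted grid with $n^s$ points. This error is $O(1/n)$, because only $O(n^{s-1})$ cells meet the singular set, and that bound suffices when $\beta<s$. The only remaining case is (P) with $m\ge2$. There, (13) bounds the mean square by $O(n^{1-2m})=o(T^{-2\beta})$.

### 5.2 Case (P)

For a positive integer $A$, let $X_n^A$ be $T^\beta$ times the sum in (1) restricted to $|h|\le A\,T$. By Section 5.1 and the identity $2\beta=s+2m-1$,

$$\limsup_n\ \mathbb P\big[|T^\beta g_n(U)-X_n^A|>\varepsilon\big]\le C\varepsilon^{-2}A^{1-2m}.$$

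Let $X^A$ be obtained from (5) by keeping the harmonics with $k|y|\le A$. Then $X^A\to X$ in mean square given $\Lambda$. By Theorem 3.2 of Billingsley (1999), it suffices for (i) to show that $X_n^A$ converges in distribution to $X^A$ for each $A$.

Consider the unimodular lattices that have no vector of length $A$ and whose shorter nonzero vectors are all regular. They form an open set of full measure. Let $H_0\in G$ be a basis of one of them, and let $\mathcal U$ be a small neighborhood of $H_0$ that injects into $G/\Gamma$. For $H'\in\mathcal U$, the primitive vectors of $H'\mathbb Z^s$ of length at most $A$ are $\pm H'\xi_1,\dots,\pm H'\xi_I$, with fixed, pairwise non-parallel $\xi_i\in\mathbb Z^s$.

The points of $\Sigma(H_0\xi_i)$ extend to smooth branches $x_{i,j}(y)$. By compactness, these branches contain all of $\Sigma(y)\cap\operatorname{supp}a$ for $y$ near $H_0\xi_i$. Put

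$$p_{i,j}(y)=y\cdot(x_{i,j}(y)-x_0).$$

This function is homogeneous of degree one, with gradient $x_{i,j}(y)-x_0$. Differentiating the normality condition in the local description of $\Sigma$ gives

$$D^2p_{i,j}(y)=-|y|^{-1}S(x_{i,j}(y),y)^{-1}\quad\text{on }y^\perp.\tag{14}$$

Suppose that $L=H\mathbb Z^s$ with $H/T\in\mathcal U$. Write $y_i=H\xi_i/T$ and $\theta=H^{\mathsf t}(U-x_0)\bmod1$. By (4),

$$X_n^A=2\operatorname{Re}\sum_{i,j}\ \sum_{1\le k\le A/|y_i|}c(x_{i,j}(y_i),y_i)\,k^{-\beta}\,e\big(k[\theta\cdot\xi_i-p_{i,j}(H\xi_i)]\big)+O(1/T).\tag{15}$$

The ranges of $k$ are constant on $\mathcal U$. Given $H$, the vector $\theta$ is exactly uniform over the torus, because $H$ is a nonsingular integer matrix.

In case (b), the phases of paired branches are opposite, and we keep one from each pair. A nontrivial character of the retained phases $p_{i,j}(H\xi_i)\bmod1$ has the form $e(\Phi(H))$, where $\Phi(H)=\sum_iP_i(H\xi_i)$ and each $P_i$ is an integer combination of the $p_{i,j}$. By (14) and Assumption 2, some $P_i$ has a nonzero Hessian almost everywhere. Lemma 1 and Proposition 1 show that the average of this character against any $w\in C_c(\mathcal U)$ tends to zero. For the trivial character we use (2).

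By Weyl's criterion, $H/T$ and the retained phases converge jointly, on $\mathcal U$, to the product of Haar measure and independent uniform distributions. The main term of (15) is a continuous function of these variables and $\theta$, and the same function defines $X^A$. A partition of unity on $G/\Gamma$ gives the required convergence, since (2) controls the mass outside a large compact subset of our open set. Countably many pairs $(w,\Phi)$ suffice throughout, so a single admissible set $\mathcal N$ works. This proves (i).

For (ii), use the same $L$ with finitely many independent shifts. Their vectors $\theta$ are independent and uniform given $H$. The same argument shows that the standardized errors converge jointly to copies of (5) that share $(\Lambda,V)$ and have independent $\Theta$'s. Consequently, all mixed moments of the bounded variables $\mathbb E[\chi(T^\beta g_n(U))\mid L]$, for bounded continuous $\chi$, converge to those of the variables $\mathbb E[\chi(X)\mid\Lambda,V]$. This is the convergence of random measures asserted in (ii).

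### 5.3 Case (C)

Here $s\ge2m$, so $1<\alpha<2$. We show that the boundary of the cube does not contribute. Define

$$[d]=\limsup_{\tau\to0}\tau^\alpha N(d;\tau).$$

If $\sum_{|h|>r}|d(h)|^2\le\kappa r^{1-2m}$ for all large $r$, splitting the sum at $r=(\kappa/\tau^2)^{1/(2\beta)}$ gives

$$[d]\le C\kappa^{\alpha/2}.\tag{16}$$

For a function supported in $(-1/2,3/2)^s$, let $d$ be its Fourier transform sampled on $\frac12\mathbb Z^s$. Let $\mathcal Rd$ be the sequence of Fourier coefficients of its restriction to the unit cube. In each coordinate, $\mathcal R$ is a convolution followed by subsampling. The kernel is $\frac12\int_0^1e(lt/2)\,dt$, which equals $1/2$ for $l=0$, $i/(\pi l)$ for odd $l$, and 0 otherwise. The discrete Hilbert transform is bounded on $\ell^p$ for $1<p<\infty$ (Riesz 1928), so $\mathcal R$ is too.

Choose $1<p<\alpha$, and write $d=d_1+d_2$ with $d_1=d\,\mathbb I[|d|>\tau]$. Then

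$$N(\mathcal Rd;\tau)\le C\tau^{-p}\|d_1\|_p^p+C\tau^{-2}\|d_2\|_2^2.$$

The second term is at most $CN(d;\tau)$. For the first, we integrate the bound $\#\{h:|d(h)|>t\}\le N(d;t)$ to get $\|d_1\|_p^p\le C([d]+o(1))\tau^{p-\alpha}$. Thus

$$[\mathcal Rd]\le C[d].\tag{17}$$

For small $\eta>0$, take smooth functions $0\le\chi_\eta,\chi'_\eta\le1$ whose sum is 1 on the closed cube, with $\chi_\eta$ supported in the open cube and $\chi'_\eta$ supported within distance $\eta$ of its boundary. The integrand $\chi_\eta F$ falls under case (P). Its limit is (5) with $c(x,y)$ replaced by $\chi_\eta(x)c(x,y)$. As $\eta\to0$, this tends to $X$ in mean square given $\Lambda$, by dominated convergence.

The difference $f-\chi_\eta F$ is the restriction to the cube of the sum of $\chi_\eta'F$ and a smooth function supported in $(-1/2,3/2)^s$. The area of $\{\varphi=0\}\cap\operatorname{supp}\chi'_\eta$ tends to zero with $\eta$. By (13), (16), and (17), the Fourier coefficients $d_\eta$ of this difference satisfy $[d_\eta]\to0$.

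With $\tau=\varepsilon T^{-\beta}$, the upper limit of the right side of (12) is at most $\varepsilon^{-\alpha}[d_\eta]$. The frequencies in $n\mathbb Z^s$ are negligible as before. Letting $\eta\to0$ along a sequence proves (i). The same approximation with several shifts proves (ii).

### 5.4 The Tail of the Limit

Chebyshev's inequality given $\Lambda$, together with (3), gives

$$\mathbb P[|X|>t]\le\int_{\mathbb R^s}\min\big(1,\sigma^2(y)/t^2\big)\,dy=Ct^{-\alpha}\int_{|y|=1}\sigma^\alpha.$$

The last integral is finite because $\alpha<2$.

For the lower bound, the Gauss map is open near a point where $JK\ne0$. Hence there is a narrow open cone of regular vectors on which $\sigma(y)\ge c|y|^{-\beta}$ and $|Y_y|\le C|y|^{-\beta}$. For small $r$, the lattice $\Lambda$ has a primitive vector $y$ of length at most $r$ in this cone with probability at least $cr^s$. For $s\ge3$, this follows from (3) and inclusion-exclusion. For $s=2$, the first identity in (3) suffices, since a unimodular lattice cannot have two independent vectors shorter than 1.

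Condition on such a lattice. The choice of signs in $\mathcal P$ does not affect the law of $X$, so we may suppose that $y\in\mathcal P$. Let $X'$ be obtained from $X$ by drawing the variables $V_{x,y}$ again for this $y$ only. Then $X-X'$ has second moment $2\sigma^2(y)$ and is bounded by $2C|y|^{-\beta}$. So $|X-X'|>c'r^{-\beta}$ with probability bounded away from zero. Since $X$ and $X'$ have the same conditional law, we obtain $\mathbb P[|X|>c'r^{-\beta}/2]\ge c''r^s$. This proves (iii). $\square$

## 6 CONCLUSION

For a random rank-1 rule and a curved jump or kink satisfying our assumptions, the single Bernoulli polynomial of the one-dimensional limit is replaced by a series of such functions, of order $m+(s-1)/2$, over a random lattice. The series has finite variance given the lattice, but infinite variance overall.

We have not removed the exceptional primes for $2\le s\le8$. The threshold $s=9$ comes from the estimates used against (10), and we do not claim that it is sharp. Composite $n$, optimized generating vectors, and rates of convergence in Theorem 1 are also left open.
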